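# Rewiring Time: How fast DEEP R learns with a constant number of connections

Claude

*Autonomous unpublished manuscript*

## Abstract

DEEP R trains a sparse network by noisy gradient descent and replaces each vanishing connection with one drawn at random. Its theory describes an equilibrium, but not how long these blind draws take to find useful connections. We answer this question for tanh networks with two or more hidden layers, where the first hidden layer is rewired under a fixed fan-in and the later layers are dense and of constant size. All layers are trained at once, and the number of active connections is independent of the number $d$ of binary inputs.

For labels that depend on a fixed number of uniform inputs, and for suitable hyperparameters, we determine the learning curve as $d\to\infty$. It is a staircase that can drop only near iterations $1,d,d^2,\dots$. No learner that keeps $d^{o(1)}$ bits per example, and no statistical query learner, reaches any step with a smaller exponent. For arbitrary data we use fan-in one, exact gradients and a smaller learning rate. We show that $d^{O(\ell)}$ iterations then yield a network that no bounded module with at most $\ell$ new inputs can noticeably improve.

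## 1 Introduction

When a device cannot store a dense network, sparsity has to hold during training as well as after it. Bellec et al. (2018) introduced DEEP R for this situation, and methods that prune and regrow connections have since become a field of their own (Mocanu et al., 2018; Evci et al., 2020). The basic question of that field is what is lost by never being dense. A dense network evaluates every candidate connection at every step. DEEP R sees a candidate only if it happens to draw it.

The existing theory does not settle this. Bellec et al. show that an idealized version of DEEP R leaves a constrained posterior invariant. But if a task needs $P$ particular inputs out of $d$, invariance is compatible with a search through all $d^P$ combinations. Meanwhile the weights may be caught in local minima, and the noise may destroy connections that were already found.

We show in this article that blind rewiring can be as fast as two broad classes of learners allow. For tasks with a fixed number of relevant inputs, called *juntas*, the right measure of difficulty is the *leap* (Abbe et al., 2023). It is the number of inputs that must be discovered simultaneously for learning to continue, and it can be $1$ even when $P$ is large. We prove three results for networks whose first hidden layer is rewired under a fixed fan-in.

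1. With suitable hyperparameters, DEEP R learns every junta of leap $\ell$ in $d^{\ell+\delta}$ iterations, for any fixed $\delta>0$. It needs only $P$ input connections and a training set of size $\log^2 d$. The irrelevant inputs must be independent of the relevant inputs and the label, and satisfy a finiteness condition (Theorem 1).
2. For uniform inputs, the exponent of every step of this learning curve is optimal among small-memory learners and statistical query learners (Theorem 2).
3. For arbitrary data, with fan-in one and exact gradients, DEEP R finds in $d^{O(\ell)}$ iterations a network that is nearly optimal against all bounded modules with $\ell$ new inputs. The exponent does not depend on the size of the module or on the accuracy (Theorem 3).

All results concern the discrete algorithm, which stores nothing for dormant connections. They are asymptotic in $d$, with the size of the network held fixed.

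## 2 Rewiring under a fan-in constraint

**The network:** Inputs are $x\in\{\pm1\}^d$ and labels are $y\in\{\pm1\}$. The network has $D\ge2$ hidden layers of tanh neurons and a linear output $F(x)$. Between any two neurons in consecutive layers there are two potential connections, one of each sign. Hidden layers $2,\dots,D$ also receive a constant input in this way. The weight of an active connection is its sign times a parameter $\theta_j\ge0$.

Each of the $n_1$ neurons in the first hidden layer has exactly $k\ge1$ of its $2d$ potential connections active. We call these $K=kn_1$ places the *input slots*, and their assignment to connections the *wiring*. All connections into later layers are active. The total number $M$ of parameters does not depend on $d$.

The loss and the regularized objective are
$$L=\mathbb E\log\big(1+e^{-yF(x)}\big),\qquad U=L+\alpha\|\theta\|_1 .$$
We write $L(\theta)$ or $L(F)$ as convenient.

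**The DEEP R algorithm:** One iteration has two parts.

1. Compute the gradient $\hat g$ of the loss on a batch, for the active connections only. Set
$$\theta\leftarrow\theta-\eta\hat g-\eta\alpha\mathbf 1+\sqrt{2\eta T}\,\nu,\qquad \nu\sim\mathcal N(0,I_M).$$
2. Every connection with a negative parameter becomes dormant. A vacated input slot receives a uniformly drawn dormant connection of its neuron, with parameter $0$. A connection into a later layer is reactivated with parameter $0$.

This is Algorithm 1 of Bellec et al., with one budget for each first-layer neuron and a full budget for the later layers in place of a single global budget. Constant fan-in is also used in practical sparse training (Lasby et al., 2024).

## 3 Learning times

**Tasks with few relevant inputs:** Fix any distribution $\mu$ of a pair $(z,y)\in\{\pm1\}^P\times\{\pm1\}$. The coordinates of $z$ occupy $P$ unknown positions of $x$. The other inputs form the *background*, which is independent of $(z,y)$. We assume that the joint laws of $K$ background inputs belong to a finite list that does not depend on $d$. This holds for i.i.d. bits, and for a stationary sequence with a finite range of dependence.

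For $J\subseteq[P]$, let $H(J)$ be the conditional entropy of $y$ given $z_J$. It is the infimum of the loss over predictors that see only $z_J$. Call $J$ *$\ell$-stable* if $H(J\cup S)=H(J)$ whenever $|S|\le\ell$, and put
$$H_\ell=\max\{H(J): J\text{ is }\ell\text{-stable}\}.$$
Then $H_0\ge H_1\ge\dots\ge H_P$, and $H_P$ is the Bayes loss. The leap of the task is the least $\ell$ with $H_\ell=H_P$.

For example, let $z$ be uniform and
$$\mathbb E[y\mid z]=\tfrac14\,(z_1+z_1z_2z_3+z_1z_2z_3z_4+z_5z_6z_7).$$
Here $H_1=H(\{1\})$, $H_2=H(\{1,2,3,4\})$, and the leap is $3$.

Each batch consists of $m$ i.i.d. examples, independent of the noise and the draws of the algorithm. Different batches may depend on each other in any way. In particular, they may all equal one fixed training set.

**Theorem 1.** *Fix a task as above. Fix a network with $n_1\ge P$, at least two neurons in each of the hidden layers $2,\dots,D-1$, and at least $2^{K+1}$ neurons in layer $D$. For all $\varepsilon,\delta,\kappa,A>0$ there is $b_0$, and for every $b\ge b_0$ there is $\alpha_0>0$, such that the following holds for each fixed $\alpha\in(0,\alpha_0]$.*

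*Run DEEP R with*
$$T=\frac1{b\log d},\qquad \eta=\frac1{\sqrt{\log d}},\qquad \frac m{\log d}\to\infty,$$
*from any wiring and any $\theta_0$ with $\|\theta_0\|_1\le A$. With probability tending to one as $d\to\infty$,*
$$L(\theta_n)\le H_\ell+\varepsilon\qquad\text{for all integers }\ell\ge0\text{ and all }d^{\ell+\delta}\le n\le d^{\kappa}.$$

The labels may be noisy or deterministic, and no genericity is assumed. The choice $k=1$, $n_1=P$ is allowed. The network then has no spare input connection when it has solved a task that needs all $P$ inputs. An iteration costs $O(m)$ arithmetic operations, so for $m=\lceil\log^2d\rceil$ the total work has the same exponent as the number of iterations.

**Comparison to other learners:** An *$s$-bit learner* receives independent examples and records $s$ bits about each. These bits may depend on the example, on all earlier records and on random coins. Its final predictor is any function of the records and the coins. This includes every streaming algorithm with $s$ bits of memory.

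A *statistical query learner* adaptively chooses functions $\phi(x,y)\in[0,1]$ and receives their means up to an adversarial error $\tau$. This is the usual model for gradient training with limited precision. It includes dense training, with one query per parameter and step.

**Theorem 2.** *Let $x$ be uniform, and let the $P$ relevant positions be uniformly random. The learner may know $\mu$. Fix $\ell\ge0$ and $\varepsilon>0$. In each of the following cases, the probability that its predictor has loss below $H_\ell-\varepsilon$ tends to zero.*

*(a) It is an $s$-bit learner, $1\le s\le d$, that uses $o\big((d/s)^{\ell+1}\big)$ examples.*

*(b) It makes $q$ statistical queries with $q/\tau^2=o(d^{\ell+1})$.*

With fresh batches, DEEP R is a $(K+1)$-bit learner, since it reads only the label and the connected inputs. The two theorems therefore determine its learning curve.

**Corollary.** *In Theorem 1, let $x$ be uniform and the relevant positions uniformly random, independently of the initialization. Use fresh batches of size $\lceil\log^2 d\rceil$. For each fixed $t\le\kappa$ with $\ell+\delta\le t<\ell+1$, with probability tending to one,*
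$$\big|L(\theta_{\lceil d^t\rceil})-H_\ell\big|\le\varepsilon .$$

**Rewiring on arbitrary data:** We now allow any distribution on $\{\pm1\}^d\times\{\pm1\}$, for instance the empirical distribution of a training set. Call a network with output $F$ *$(\ell,r,\varepsilon)$-optimal* if
$$L(F)\le L(\lambda F+G)+\varepsilon$$
for all $\lambda\in[0,1]$ and all functions $G$ with the following properties: $|G|\le r$, $G$ depends on at most $r$ inputs, and at most $\ell$ of these are not connected to the network.

**Theorem 3.** *Fix $D\ge2$, integers $r\ge\ell\ge1$ and $\varepsilon,\delta\in(0,1)$, and let $k=1$. Take $b$ large enough, then $\alpha>0$ small enough, then all widths large enough, all independently of $d$ and of the data. Start from a uniformly random wiring and independently drawn parameters with a fixed bounded density on $\{\|\theta\|_1\le1\}$. Run DEEP R with exact gradients, $T=1/(b\log d)$ and $\eta=d^{-8(\ell+1)}$.*

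*A uniformly random iterate among the first $d^{\ell+\delta}/\eta\le d^{9(\ell+1)}$ is then $(\ell,r,\varepsilon)$-optimal with probability $1-o(1)$, uniformly over all data distributions.*

Such a network also competes with predictors that use all $d$ inputs. Let $F^*$ be any average of functions $G$ that are bounded by $r$ and depend on $\ell$ inputs each. The logistic loss is convex with second derivative at most $1/4$. Hence for $\beta\in(0,1]$,
$$L(F)-\varepsilon\le\mathbb E_G\,L\big((1-\beta)F+\beta G\big)\le(1-\beta)L(F)+\beta L(F^*)+\beta^2r^2/8 .$$
The choice $\beta=\sqrt\varepsilon/r$ gives $L(F)\le L(F^*)+2r\sqrt\varepsilon$.

## 4 Convergence properties of DEEP R

The proofs are given in Appendices A to D. Here we describe the mechanism.

At temperature $1/(b\log d)$, climbing a barrier of height $h$ has probability about $d^{-bh}$. Drawing $\ell$ prescribed inputs has probability about $d^{-\ell}$. Changes of weights and changes of wiring are thus measured on one scale. We need forgetting to be expensive on this scale and rearranging the weights to be nearly free.

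**Forgetting is expensive:** For a junta there are only finitely many different landscapes, whatever $d$ is. As $\alpha\to0$, their critical values gather near finitely many levels. Between these levels lie bands without critical points. For large $b$, the process does not cross such a band upwards within $d^\kappa$ iterations.

**Rearranging is nearly free:** The later layers can pass the computed function back and forth between two disjoint groups of neurons, and so free any redundant first-layer neuron. The barriers on the way tend to zero with $\alpha$. The number of components of the critical set stays bounded, so the total climb also tends to zero.

It follows that the only costly event in moving to a lower level is one draw of $\ell$ useful inputs. The waiting times for successive levels add up instead of multiplying. This gives $d^{\ell+\delta}$ in place of $d^P$.

For arbitrary data there need not be any such bands. There we use a small learning rate to couple DEEP R to a reversible diffusion, whose free energy decreases. This replaces the bands, at the price of more iterations.

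## 5 Discussion

**Related Work:** The algorithm and its interpretation as posterior sampling are due to Bellec et al. (2018). Fridovich-Keil and Pilanci (2025) give a memory-efficient recovery guarantee for planted sparse two-layer networks, using iterative hard thresholding. We know of no earlier learning-time bound with an optimal exponent for random regrowth in a nonlinear network.

Abbe et al. (2022, 2023) introduced the merged-staircase property and the leap, and proved upper bounds for layerwise training of dense networks on restricted or generic targets. Barak et al. (2022) and Singh et al. (2026) study sparse parities. Joshi et al. (2024) showed that the leap determines the statistical query complexity of recovering the relevant inputs. Theorem 2(b) is essentially their lower bound, stated for the loss. Theorem 2(a) follows the approach to limited information of Shamir (2014) and Steinhardt et al. (2016), combined with hypercontractivity. Garg et al. (2018) give related memory bounds for sparse parities. Our main contributions are Theorems 1 and 3.

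Several tools come from earlier work. The cost of a path is the action of Freidlin and Wentzell (2012), which Azizian et al. (2025) use to bound the convergence time of SGD on a fixed landscape. A wide last layer is known to remove bad basins of the unregularized loss (Venturi et al., 2019; Li et al., 2022). Alternating between two parts of a network appears in Kuditipudi et al. (2019). Appendix D uses path arguments in the style of Holley et al. (1989), and the idea of local stationarity of Liu et al. (2024).

**Conclusions:** On juntas with uniform inputs, a fixed budget of connections and uniformly random regrowth cost nothing in the exponent of the work, compared with the statistical query bound for dense training.

The results have clear limits. The size of the later layers is exponential in $K$ or $r$, and the constants in Theorem 1 are not explicit. We have not treated a single global budget, or rewiring of the later layers. Optimality refers to the two classes in Theorem 2; algebraic algorithms with more memory can be faster (Valiant, 2015). The iteration count in Theorem 3 is not claimed to be optimal.

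## Appendix A: The loss landscape

Appendices A and B use the assumptions of Theorem 1. Throughout, $|\cdot|$ is the Euclidean norm and constants never depend on $d$.

**Patterns:** A *partial wiring* assigns connections to some input slots, called *live*, and omits the others. Its *pattern* records which slots are live, their signs, which share an input, which carry which relevant input, and the joint law of the background inputs involved. All patterns belong to a finite list independent of $d$.

A pattern determines $L$ and $U$ as analytic functions on a closed orthant. The coordinates are the live input parameters and the parameters of the later layers. If $J$ is the set of relevant inputs in the pattern, then $L\ge H(J)$, because the background is independent of $(z,y)$.

Define the projected gradient by
$$(\nabla^+U)_j=\begin{cases}\partial_jU&\text{if }\theta_j>0,\\ \min(\partial_jU,0)&\text{if }\theta_j=0.\end{cases}$$
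A point is *critical* if $\nabla^+U=0$. The continuous function $\sigma(\theta)=|\min(\theta,\nabla U)|$, with the minimum taken coordinatewise, vanishes exactly at critical points and satisfies $\sigma\le|\nabla^+U|$.

Along a Lipschitz path $\gamma$ in the orthant, $\dot\gamma_j=0$ almost everywhere on $\{\gamma_j=0\}$. Hence
$$\tfrac{d}{dt}U(\gamma)=\dot\gamma\cdot\nabla^+U(\gamma)\quad\text{a.e.}\tag{1}$$

**Facts about definable sets:** A set is *definable* if it is described by a first-order formula in real constants, $+$, $\cdot$, $<$ and $\exp$. The functions $L$, $U$ and their derivatives are definable, jointly in $(\theta,\alpha)$. This structure is o-minimal (Wilkie, 1996), which has the following consequences (van den Dries, 1998, Chapters 3, 4 and 6).

- **(O1)** The sets of a definable family have a uniformly bounded number of connected components. Two points of a component are joined in it by a definable path. Such a path has piecewise monotone coordinates, and so has a Lipschitz parametrization.
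- **(O2)** A countable definable subset of $\mathbb R$ is finite.
- **(O3)** If a definable set $E\subseteq\mathbb R^2$ has finite vertical fibers, then $\overline E\setminus E$ is finite.

**Lemma 1.** *There are an integer $N\ge1$ and a finite set $\mathcal V_0\subset\mathbb R$ such that for every pattern:*

*(a) For each $\alpha>0$, the critical set has at most $N$ components. Each is connected by Lipschitz paths, and $U$ is constant on it.*

*(b) Given $w,V>0$, for all small enough $\alpha$, every critical value of $U$ in $[0,V]$ lies within $w$ of $\mathcal V_0$.*

*Proof.* Part (a) follows from (O1) and (1). Thus the definable set
$$E=\{(\alpha,v):\alpha>0,\ v\text{ is a critical value for some pattern}\}$$
has finite fibers. By (O3), $\mathcal V_0=\{v:(0,v)\in\overline E\}$ is finite. Part (b) follows by compactness of $[0,V]$. ∎

We next show that, with almost no rise in loss, the network can either give up a live slot or prepare to use new inputs. Fix $\ell$, $h>0$, and a pattern with relevant set $J$. A point $\theta^\circ$ is an *exit* if one of the following holds.

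**(i)** Some live input parameter is zero at $\theta^\circ$.

**(ii)** The pattern can be extended by at most $\ell$ relevant inputs, placed on distinct neurons that have no live slot, so that the extended orthant contains a point $\theta^\dagger$ with positive input parameters and
$$|\theta^\dagger-\theta^\circ|\Big(1+\max_{[\theta^\circ,\theta^\dagger]}|\nabla L|\Big)\le h,\qquad L(\theta^\dagger)<\max\{H(J),H_\ell+h\}.\tag{2}$$
Here the new coordinates of $\theta^\circ$ are zero.

**Lemma 2.** *For each pattern and all $\ell,h,V$, there are a finite set of exits and a number $B$, both independent of $\alpha$, with the following property. Every $\theta$ with $L(\theta)\le V$ is joined to one of these exits by a continuous path on which*
$$L\le L(\theta)+3h,\qquad \|\cdot\|_1\le\max\{\|\theta\|_1,B\}.$$

*Proof.* **Step 1: reaching a bounded set.** For each multiple $u$ of $h$ in $[0,V+h]$, consider the local minimum values of $\|\cdot\|_1$ on $\{L\le u\}$. They form a definable set. It is countable, since each value is the minimum over the intersection of $\{L\le u\}$ with a rational ball. By (O2), all these values are bounded by one number $B_0$.

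Given $\theta$, round $L(\theta)$ up to such a $u$. Take the component of $\theta$ in the compact set $\{L\le u,\ \|\cdot\|_1\le\|\theta\|_1\}$. By (O1), this component is path connected and relatively open. A point of least norm in it is therefore a local minimizer of the norm on $\{L\le u\}$. We move to this point, whose norm is at most $B_0$.

**Step 2: reaching a generic point.** Let $I$ be the set of inputs at live slots and $X=\{\pm1\}^I$. A *lane* consists of one neuron in each of the layers $2,\dots,D-1$ and $2^K$ *top neurons* in layer $D$. Fix two disjoint lanes.

For distinct reals $c_1,\dots,c_p$, the vectors $(\tanh(uc_i+u'))_{i\le p}$ with $u,u'\in\mathbb R$ span $\mathbb R^p$. Indeed, their limits include all step functions. So we can *attach* a lane to any linear functional of the activations of a layer $j<D$. Its neurons in layers $j+1,\dots,D-1$ pass the signal along a chain, and its top neurons are chosen to span all functions of that signal.

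Call a point *generic* if all its parameters are positive and:

- the activation of each first-layer neuron determines its live inputs;
- each neuron in layers $2,\dots,D-1$ is injective on $X$;
- the top neurons of the first lane span $\mathbb R^X$.

Each listed condition says that an analytic function of the parameters is nonzero. None of these functions vanishes identically: use distinct powers of $3$ in the first layer, separating linear functionals in later layers, and the spanning fact above. Generic points are therefore dense. By compactness and uniform continuity, there is a finite set of generic points such that every point of norm at most $B_0$ is joined to one of them by a segment on which $L$ rises by at most $h$.

It remains to join each of these finitely many points to an exit, with $L$ rising by at most $h$. We use two moves.

- Changing the incoming weights of neurons that do not influence the output leaves $L$ unchanged.
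- Moving the output weights along a segment keeps $L$ below the larger of its two end values, by convexity.

A *switch* to a lane is a move of the second kind that ends with output weights supported on that lane and with loss at most $H(J)+h$. Since $L\ge H(J)$ everywhere, switches respect the required bound.

**Step 3: freeing a lane.** Switch to the first lane. Suppose that, in layers $j+1,\dots,D$, only one lane influences the output, where $j\ge2$. Attach the other lane to its own neuron in layer $j$. This neuron is untouched and hence injective on $X$, so we can switch to that lane. Now only one lane influences the output in layers $j,\dots,D$. By downward induction, we reach a point where this holds in all layers $2,\dots,D$.

For each input in $J$, select one first-layer neuron that carries it. Attach the free lane to a functional of the selected neurons that determines their activations. Switch to it so that the output is $F_R$, the Bayes log-odds of $y$ given $z_J$ clipped to $[-R,R]$. Clipping raises the logistic loss by at most $e^{-R}$, so
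$$L(F_R)\le H(J)+e^{-R}.$$
We take $R$ large, in particular so that $e^{-R}<h$. The other lane is now free.

If an unselected first-layer neuron has a live slot, lower that parameter to zero. This gives an exit of kind (i). Otherwise at least $P-|J|$ first-layer neurons have no live slot. If in addition $H(J)\le H_\ell$, the present point is an exit of kind (ii), with no new inputs and $\theta^\dagger=\theta^\circ$.

**Step 4: preparing for new inputs.** In the remaining case $H(J)>H_\ell$, so $J$ is not $\ell$-stable. There are then $S\subseteq[P]\setminus J$ with $|S|\le\ell$, a real-valued function $F^*$ of $z_{J\cup S}$, and $c>0$ with $L(F^*)=H(J)-c$.

Place the inputs of $S$ on distinct neurons without live slots, each with parameter $\tau$. Attach the free lane to a functional of the first layer so that, at $\tau=1$, its top neurons span all functions on $\{\pm1\}^{I\cup S}$. Let $\theta^\circ$ be the resulting point with $\tau=0$. Only its output weights depend on $R$, and they are $O(R)$.

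Some maximal minor of the activation matrix of the free lane is analytic in $\tau$ and nonzero at $\tau=1$. For small $\tau>0$, its absolute value is thus at least $\tau^q$, for a fixed integer $q$. By Cramer's rule, the free lane can add $\lambda(F^*-F_R)$ to the output using weights of size $O(\lambda R\tau^{-q})$. The other lane does not read the new neurons and still contributes $F_R$.

Let $\theta^\dagger$ be this point, with $\tau=R^{-2}$ and $\lambda=R^{-2q-3}$. Then $|\theta^\dagger-\theta^\circ|=O(R^{-2})$, and $|\nabla L|=O(R)$ on the segment between them. By convexity,
$$L(\theta^\dagger)\le H(J)+e^{-R}-cR^{-2q-3}.$$
For large $R$, both parts of (2) hold.

Steps 3 and 4 produce finitely many compact paths, and the segments of Step 2 are bounded. This gives $B$. ∎

## Appendix B: Details to Theorem 1

It suffices to consider $0\le\ell\le P$.

**Gradient errors:** By Hoeffding's inequality and a union bound, the following holds with probability $1-o(1)$. In each of the first $d^{\kappa+1}$ batches, the empirical law of any $K$ inputs and the label is within $O(\sqrt{\log d/m})$ of the true law. We condition on such batches. On any fixed bounded set of parameters we then have $|\hat g-\nabla L|\le\zeta=o(1)$, for all wirings and all these iterations.

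**Choice of constants:** We choose them in the following order.

1. Let the set $\mathcal V$ of *levels* consist of $\mathcal V_0$, all values $H(J)$, and $v_{\max}=\log2+2A$. Choose $g\in(0,\varepsilon/2]$ so that distinct levels are at least $4g$ apart. Write $v^-$ for the next level below $v$.
2. Put $b_0=24(\kappa+1)/g$. Given $b\ge b_0$, put
$$h=\frac{\min\{g,\delta/(4b)\}}{(K+2)(6N+1)} .$$
3. Apply Lemma 2 to all patterns and all $\ell$, with $V=v_{\max}+3g$. Take one $B$ that also bounds the norms of the finitely many points $\theta^\dagger$.
4. Choose $w\in(0,h]$ so that $L(\theta^\dagger)<v$ implies $L(\theta^\dagger)<v-2w$, for all these points and all levels $v$.
5. Choose $\alpha_0\le\min\{M^{-1/2},w/B\}$ so that Lemma 1(b) holds for all $\alpha\le\alpha_0$.

From now on $\alpha\le\alpha_0$ is fixed, and $v$ denotes a level at most $v_{\max}$. Sublevel sets of $U$ are compact. Since $|F|\le\|\theta\|_1$, we have $U(\theta_0)\le v_{\max}$.

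**Lemma 3.** *Started with $U\le v+g$, DEEP R keeps $U\le v+2g$ for $d^\kappa$ iterations with probability $1-o(1)$, uniformly in the starting point.*

*Proof.* We discard a run as soon as $\sqrt{2\eta T}|\nu|>1$. Over $d^\kappa$ steps this has probability $o(1)$.

Consider a step from a point with $U\le v+2g$. Write $\xi=\eta(\nabla L-\hat g)+\sqrt{2\eta T}\nu$, and let
$$\Delta=(\theta-\eta\nabla U+\xi)_+-\theta$$
be the increment. Replacing a connection whose parameter is zero does not change $U$.

The projection inequality gives $\eta\nabla U\cdot\Delta\le\xi\cdot\Delta-|\Delta|^2$. The Hessian is bounded on the region involved, and $\eta\to0$. So for large $d$,
$$U(\theta+\Delta)-U(\theta)\le\big(|\xi|^2-|\Delta|^2/2\big)/\eta .$$
The increment with $\xi=0$ has length at least $\eta\sigma(\theta)$. Projection is nonexpansive, so $|\Delta|^2\ge\eta^2\sigma^2/2-|\xi|^2$. Together with $|\xi|^2\le2\eta^2\zeta^2+4\eta T|\nu|^2$, this yields
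$$U(\theta+\Delta)-U(\theta)\le6T|\nu|^2+3\eta\zeta^2-\eta\sigma(\theta)^2/4 .$$

Let $\Phi=\exp(U/(24T))$, and note that $\mathbb Ee^{|\nu|^2/4}=2^{M/2}$. The band $v+g\le U\le v+2g$ contains no critical point, so $\sigma$ is bounded below there. Since $\eta/T\to\infty$, a step from the band does not increase $\mathbb E\Phi$. After a step from below the band, $\mathbb E\Phi\le2^{M/2}\exp((v+g+o(1))/(24T))$.

Stop when $U$ first exceeds $v+2g$. By Markov's inequality, this happens within $d^\kappa$ steps with probability at most $d^{\kappa-bg/24+o(1)}=o(1)$. ∎

**Routes and their cost:** A *route* is a Lipschitz path $\gamma$ of finite duration in the closed orthant of a pattern. Its cost is
$$\mathcal A(\gamma)=\tfrac14\int|\dot\gamma+\nabla^+U(\gamma)|^2\,dt .$$
Let $W(p,p')$ be the infimum of the cost over routes from $p$ to $p'$. It satisfies the triangle inequality. We use four more properties.

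- **(R1)** By (1), $U$ rises along a route by at most its cost.
- **(R2)** A segment on which $|\nabla U|\le\Lambda$, traversed at speed $\Lambda$, costs at most $\Lambda$ times its length. In particular, $W$ is continuous.
- **(R3)** $W$ vanishes between points of one critical component, since a path in it can be traversed arbitrarily slowly.
- **(R4)** The projected gradient flow $\dot\gamma=-\nabla^+U(\gamma)$ from $p$ has a critical limit point $\bar p$. It satisfies $W(p,\bar p)=0$ and $W(\bar p,p)\le U(p)-U(\bar p)$.

To verify (R4), recall the Skorokhod map
$$\Gamma(Z)_t=Z_t-\min\{0,\inf\nolimits_{s\le t}Z_s\},$$
applied coordinatewise. It is $2$-Lipschitz in the supremum norm of each coordinate. The flow is the solution of $\gamma=\Gamma(p-\int\nabla U(\gamma))$, obtained by Picard iteration. By (1), it stays in a compact set and $\int\sigma^2\le\int|\nabla^+U|^2<\infty$. So it has a critical limit point. The flow costs nothing, and a reversed piece costs $\int|\nabla^+U|^2$, which is the drop in $U$. Continuity of $W$ finishes the argument.

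A *state* is a pattern together with a point at which all live input parameters are positive. A *plan* is a finite sequence of *legs* between states. There are two kinds of leg.

- A route in the current pattern on which the live input parameters are positive, except possibly at its end. Slots that vanish at the end are removed from the pattern.
- A segment $[\theta^\circ,\theta^\dagger]$ from an exit of kind (ii), at constant speed. By (2) and (R2), the speed can be chosen so that it costs at most $h$.

Any route from a state becomes a leg if we *cut* it when a live input parameter first reaches zero.

**Lemma 4.** *Let $v>H_\ell$. From every state with $U\le v+2g$ there is a plan that ends with $U<v^-+g$, costs at most $\delta/(4b)$, and adds at most $\ell$ inputs in total.*

*Proof.* We first claim the following. From a state with $U\le v+3g$, there is a route of cost less than $(6N+1)h$ that ends in $\{U<v-w\}$ or at one of the exits of Lemma 2.

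By (R4), we may start at a critical point $\theta$ with $U(\theta)\le v+3g$. If $U(\theta)<v-w$, we are done. Otherwise $|U(\theta)-v|\le w$ by Lemma 1(b). Lemma 2 gives a continuous path from $\theta$ to an exit, on which
$$U\le U(\theta)+3h+\alpha B\le v+5h .$$
If a point $p$ on this path has $U(\bar p)\ge v-w$, then (R4) gives
$$W(\theta,\bar p)\le W(\theta,p)\le W(\theta,\bar p)+6h .$$
By (R3), $W(\theta,\cdot)$ takes at most $N$ values on the critical set. So for all such $p$, the value $W(\theta,p)$ lies in a fixed union of $N$ intervals of length $6h$.

Along the path, $W(\theta,p)$ is continuous and starts at zero. If its value at the exit is below $(6N+1)h$, the claim holds. If not, it takes some value below $(6N+1)h$ outside these intervals. At that point $U(\bar p)<v-w$, and the flow reaches $\{U<v-w\}$ at no further cost. This proves the claim.

Now follow such a route. If it is cut, apply the claim again in the smaller pattern. There are at most $K$ cuts, so the total cost is at most $(K+1)(6N+1)h\le g$. By (R1), the condition $U\le v+3g$ therefore holds at every restart.

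The last route is not cut, so it ends in $\{U<v-w\}$ or at an exit of kind (ii). In the second case $H(J)\le U\le v+3g$. Since $H(J)$ is a level, $H(J)\le v$. Also $H_\ell+h\le v$. Hence (2) gives $L(\theta^\dagger)<v$, and so $U(\theta^\dagger)<v-w$. We append the segment to $\theta^\dagger$.

Finally we follow the flow, passing to a smaller pattern at each cut. After the last cut, $U$ decreases to a critical value below $v-w$. This value is at most $v^-+w$, so $U<v^-+g$ after finite time. The total cost is at most $(K+2)(6N+1)h\le\delta/(4b)$. ∎

A configuration of DEEP R is *$\rho$-near* a state if its wiring has the pattern of the state on the live slots and its parameters are within distance $\rho$. Omitted slots count as zero in the state, and may hold any connection in the configuration.

**Lemma 5.** *Consider a leg $\gamma$ that adds $j$ inputs, and let $\rho'>0$. There is $\rho>0$ such that, for large $d$, the following holds from every configuration that is $\rho$-near the start of the leg. After a prescribed number $O(1/\eta)$ of iterations, DEEP R is $\rho'$-near the end of the leg with probability at least $d^{-j-b\mathcal A(\gamma)-\rho'}$.*

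*Proof.* If the leg removes slots, we stop it slightly early, within $\rho'/2$ of its end. The input parameters that were live at the start are then bounded away from zero along it. Let $\Lambda$ bound $|\nabla U|$ near the leg, for all wirings.

*Steering the noise.* To *apply the force* $u$ in a step means to require $|\nu-u\sqrt{\eta/(2T)}|\le1$. The noise term is then $\eta(u+o(1))$, since $T/\eta\to0$. By the symmetry of the ball and Jensen's inequality, this event has probability at least
$$c_M\exp\big(-\eta|u|^2/(4T)\big),\qquad c_M=\mathbb P(|\nu|\le1).\tag{3}$$

*Parking the omitted slots.* Apply the force $-(\Lambda+2)$ to each omitted slot until it is first vacated, and zero force afterwards. Whenever such a slot is refilled, require a connection with $\partial L\ge0$ at the current parameters.

The two connections from one input have opposite derivatives at parameter zero. The requirement therefore holds with probability at least $(d-k)/(2d)\ge1/3$. In the next step the parameter falls to at most $-\eta(\alpha-o(1))<0$, so the slot is vacated again.

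For the first $\lceil\rho/\eta\rceil+1$ steps we apply no force to the other coordinates. They move by $O(\rho+\eta)$. In the last of these steps, all omitted slots are vacated. If the leg adds inputs, we require in that step that the $j$ new slots draw their prescribed connections. Their neurons have no live slot, so this has probability $(2d)^{-j}$. The other omitted slots stay parked at zero.

*Following the leg.* Put $u=\dot\gamma+\nabla^+U(\gamma)$. The vector $\nabla U-\nabla^+U$ is nonnegative and supported on zero coordinates. Hence
$$\gamma=\Gamma\Big(\gamma(0)+\int\big(u-\nabla U(\gamma)\big)\,dt\Big).$$
In step $i$, apply the average $u_i$ of $u$ over $[i\eta,(i+1)\eta]$. As long as no live slot is vacated,
$$\theta_{i+1}=\big(\theta_i+\eta(u_i-\nabla U(\theta_i)+o(1))\big)_+ .$$
This recursion is $\Gamma$ applied to the partial sums of the increments. The Lipschitz property of $\Gamma$ and Gronwall's inequality give $|\theta_i-\gamma(i\eta)|\le C\rho+o(1)$ throughout the leg.

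For small $\rho$, the old live slots therefore stay positive. A new slot has a constant positive velocity on the segment. Its actual increment divided by $\eta$ differs from this velocity by $O(\rho)+o(1)$, so it is never vacated either.

*The probability.* There are $O(\sqrt{\log d})$ steps, so all factors $c_M$ and $1/3$ multiply to $d^{-o(1)}$. By Jensen's inequality, the sum of $\eta|u|^2/4$ over all steps is at most $\mathcal A(\gamma)+O(\rho+\eta)$. By (3), the probability is at least $d^{-j-b\mathcal A(\gamma)-O(\rho)-o(1)}$. Take $\rho$ small. ∎

**Proof of Theorem 1.** Let $v>H_\ell$. A configuration with $U\le v+2g$ becomes a state when its zero input slots are removed. Take the plan of Lemma 4 and apply Lemma 5 to its legs, choosing the tolerances from the last leg backwards. This gives a neighborhood of the configuration from which DEEP R reaches $\{U\le v^-+g\}$ in $O(1/\eta)$ steps, with probability at least $d^{-\ell-\delta/2}$.

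For each of the finitely many patterns, finitely many such neighborhoods cover the compact set $\{U\le v+2g\}$. The bound is therefore uniform on this set.

By Lemma 3, with probability $1-o(1)$ the following holds for all levels $v$: once $U\le v+g$, we have $U\le v+2g$ until iteration $d^\kappa$. While $U\le v+2g$, each block of $O(1/\eta)$ steps reaches $\{U\le v^-+g\}$ with conditional probability at least $d^{-\ell-\delta/2}$. So with probability $1-o(1)$, each level $v>H_\ell$ is passed within $d^{\ell+\delta}/|\mathcal V|$ iterations.

Since $H_\ell$ is a level, we reach $U\le H_\ell+g$ by iteration $d^{\ell+\delta}$. From then until iteration $d^\kappa$, we have $L\le U\le H_\ell+2g\le H_\ell+\varepsilon$. ∎

## Appendix C: Details to Theorem 2

Take an $\ell$-stable set $J$ with $H(J)=H_\ell$, and reveal the positions of $z_J$ to the learner. Let $\iota$ be the random placement of the other relevant inputs and $\mathbb P_\iota$ the law of an example. Let $\mathbb P_0$ be the law in which $x$ is uniform and $\mathbb E_0[y\mid x]=\mathbb E[y\mid z_J]$.

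Stability means that $\mathbb E[y\mid z_{J\cup S}]=\mathbb E[y\mid z_J]$ for $|S|\le\ell$. Hence
$$\mathbb E[y\mid z]-\mathbb E[y\mid z_J]=\sum_{S\subseteq[P]\setminus J,\ |S|>\ell}c_S(z_J)\prod_{i\in S}z_i,\qquad|c_S|\le1 .$$
All $c_S$ vanish at those values of $z_J$ that determine $y$. In particular, $\mathbb P_\iota\ll\mathbb P_0$.

**One test:** Let $\phi(x,y)\in[0,1]$ have $p=\mathbb E_0\phi>0$. Define functions of the unrevealed inputs by
$$\psi_S=\mathbb E_{z_J}\sum_{y=\pm1}\tfrac y2\,c_S(z_J)\,\phi(x,y).$$
Then $|\psi_S|\le1$ and $\mathbb E|\psi_S|\le Cp$. In terms of Fourier coefficients,
$$\mathbb E_\iota\phi-\mathbb E_0\phi=\sum_S\hat\psi_S(\iota(S)).$$

Hypercontractivity (O'Donnell, 2014, Chapter 9) gives
$$\sum_{|S'|=j}\hat\psi(S')^2\le\beta^{-j}\|\psi\|_{1+\beta}^2\qquad(0<\beta\le1).$$
For $\psi=\psi_S$ and $\beta=1/\log(e/p)$, the right side is at most $Cp^2\log^j(e/p)$. The set $\iota(S)$ is uniform among the sets of its size. Therefore
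$$\operatorname{avg}_\iota\,(\mathbb E_\iota\phi-\mathbb E_0\phi)^2\le Cp^2\sum_{j=\ell+1}^P\Big(\frac{\log(e/p)}d\Big)^j\le C'd^{-\ell-1}.\tag{4}$$

**Predictors independent of $\iota$:** Clip such a predictor to $[-R,R]$, where $e^{-R}\le\varepsilon/2$. This raises its loss by at most $\varepsilon/2$. Under $\mathbb P_0$, the clipped predictor has loss at least $H(J)$. Its loss function is bounded, so by (4) its losses under $\mathbb P_\iota$ and $\mathbb P_0$ differ by $o(1)$ in probability. The original predictor thus has loss below $H_\ell-\varepsilon$ with probability $o(1)$.

**Proof of (b):** Answer each query by its mean under $\mathbb P_0$, as long as this is allowed. By (4) and a union bound, all answers are allowed except with probability $O(q\tau^{-2}d^{-\ell-1})=o(1)$. The predictor produced by these answers is independent of $\iota$.

**Proof of (a):** Fix the coins and the earlier records. Let $p_1,p_2,\dots$ be the nonzero $\mathbb P_0$-probabilities of the at most $2^s$ values of the next record. Those with $p_i<2^{-s}e^{-u}$ have total mass at most $e^{-u}$. Hence $\sum_ip_i\log^j(e/p_i)\le Cs^j$.

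By (4), the $\chi^2$-divergence of the next record under $\mathbb P_\iota$ from that under $\mathbb P_0$ is at most $C(s/d)^{\ell+1}$ on average over $\iota$. Let $X_\iota$ be the $\mathbb P_0$-expectation of the sum of these divergences over all examples. Then $\operatorname{avg}_\iota X_\iota=o(1)$.

The likelihood ratio of the records is a $\mathbb P_0$-martingale that starts at $1$. Fix $\beta\in(0,1)$ and stop it when it leaves $[1-\beta,1+\beta]$. The stopped martingale has variance at most $4X_\iota$. The total variation distance between the two laws of the records is therefore at most $\beta+4X_\iota/\beta^2$.

Since $\beta$ is arbitrary, this distance tends to zero on average over $\iota$. Under $\mathbb P_0$ the predictor is independent of $\iota$, which completes the proof. ∎

## Appendix D: Analysis of DEEP R on arbitrary data

We prove Theorem 3 with $2\varepsilon$ in place of $\varepsilon$, which suffices. Let
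$$b\ge10(\ell+1)/\varepsilon,\qquad h=\delta/(4b),\qquad B=4/\alpha,\qquad t=d^{\ell+\delta}.$$
Call a configuration *bad* if $U\le4$ and it is not $(\ell,r,\varepsilon)$-optimal. In this appendix a path may change the connection of an input slot while its parameter is zero.

**Lemma 6.** *Let $\alpha$ be small enough and the widths large enough. From every bad configuration $\theta$ there is a path in $\{\|\cdot\|_1\le2B\}$ that changes at most $\ell$ connections, keeps $U\le U(\theta)+2h$, and ends with $U\le U(\theta)-\varepsilon/2$.*

*Proof.* Let $\lambda$ and $G$ witness that $\theta$ is bad. We have $\|\theta\|_1\le B$. The path has four parts.

1. For each input of $G$ that is already connected, select a first-layer neuron that carries it. If its parameter $u$ is below $1$, raise it to $1$ and shrink its outgoing weights so that their products with $\tanh u$ stay fixed. If $u=0$, set the outgoing weights to zero first. The output is unchanged, because $\tanh(ux_i)=x_i\tanh u$.
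2. Choose $\ell$ other first-layer neurons, and $2^r$ neurons in each later hidden layer, with the smallest sums of outgoing parameters. Lower those parameters to zero. Their total tends to zero as the widths grow, and each partial derivative of $F$ is at most $(1+\|\theta\|_1)^D$. For large widths, the output therefore stays uniformly within $h$ of $F$. Call the new output $F'$.
3. The chosen neurons no longer influence the output. Lower their incoming parameters to zero. Connect chosen first-layer neurons to the missing inputs of $G$, and raise these parameters to $1$. Use the other chosen neurons as a lane that spans all functions of the inputs of $G$, as in Step 2 of Lemma 2.
4. Move the output weights along a segment until the output is $\lambda F'+G$.

The logistic loss is convex and $1$-Lipschitz. So $L\le L(F)+h$ throughout, and $L\le L(F)-\varepsilon+h$ at the end. The norm grows by at most a constant $C$ that depends only on $r$ and $D$. Choose $\alpha\le\min\{1,h/C\}$, and then the widths. Since $2h\le\varepsilon/2$, the lemma follows. ∎

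We now multiply $L$ by a smooth cutoff in $\|\theta\|_1$ that equals one up to $2B$ and vanishes beyond $3B$. The first and second derivatives of $U$ are then bounded by a constant $\Lambda$, uniformly in the wiring and the data. We check at the end that the cutoff does not affect DEEP R.

**A reversible diffusion:** The state of an input slot is a point on a star with $2d$ rays, one for each connection. A Walsh Brownian motion on this star has a reflected Brownian motion as its distance from the center, and chooses an independent uniform ray for each excursion (Barlow et al., 1989).

Take independent Walsh motions for the input slots and reflected Brownian motions for the other parameters, all with variance $2T$ per unit time. Let $Y$ be obtained by adding the drift $-\nabla U$. We use the standard description of such a drift transformation (Fukushima et al., 2011, Section 6.3). The process $Y$ is symmetric with respect to
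$$d\pi=(2d)^{-K}e^{-U/T}d\theta\quad\text{on the orthant of each wiring}.$$
Its Dirichlet form is $\mathcal E(f)=T\int|\nabla f|^2d\pi$. Functions in the domain are locally $H^1$ on each orthant, with equal traces on shared facets.

Start $Y$ from the initial law of DEEP R, and let $p_s$ be its density with respect to $\pi$ at time $s$. Initially $U\le3$, so $p_0\le Ce^{3/T}$. By symmetry, the same bound holds for all $p_s$. Since $U\ge\alpha\|\theta\|_1$, the total mass of $\pi$ is bounded and $\pi(U>4)\le Ce^{-4/T}$. Thus
$$\mathbb P(U(Y_s)>4)\le Cd^{-b}.\tag{5}$$
The relative entropy with respect to the normalized $\pi$ starts at $O(1/T)$ and decreases at rate $4\mathcal E(\sqrt{p_s})$. Therefore
$$\int_0^\infty\mathcal E(\sqrt{p_s})\,ds=O(\log d).\tag{6}$$

**Lemma 7.** *For every $f$ in the domain of $\mathcal E$,*
$$\int_{\rm bad}f^2d\pi\le d^{\ell+\delta/2+o(1)}\,\mathcal E(f)+o(1)\int f^2d\pi .$$

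*Proof.* Divide each orthant into grid cubes of side $T$. A *cell* is a wiring together with a cube. On a cell, $e^{-U/T}$ varies by a bounded factor. Let $f_Q$ and $E_Q$ be the Lebesgue averages of $f$ and $|\nabla f|^2$ over the cell $Q$.

Call two cells *adjacent* if they share a facet. This includes cells whose wirings differ in one slot and which meet where that parameter is zero. Two adjacent cells glue to a box, so the Poincaré inequality gives
$$(f_Q-f_{Q'})^2\le CT^2(E_Q+E_{Q'}).$$

For each cell $Q$ containing a bad point, Lemma 6 gives a chain of adjacent cells from $Q$ to some $Q^*$. Every $Q'$ in the chain, and its last cell $Q^*$, satisfy
$$\pi(Q)\le Cd^{2hb}\,\pi(Q'),\qquad\pi(Q)\le Cd^{-b\varepsilon/2}\,\pi(Q^*).$$
Only $O(T^{-M})=d^{o(1)}$ cubes meet $\{\|\theta\|_1\le2B\}$, and the chain uses at most $\ell+1$ wirings. After removing loops, its length is $d^{o(1)}$. The Poincaré inequality on $Q$ and the Cauchy–Schwarz inequality along the chain give
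$$\int_Qf^2d\pi\le d^{2hb+o(1)}\sum_{Q'\text{ in the chain}}\int_{Q'}|\nabla f|^2d\pi+Cd^{-b\varepsilon/2}\int_{Q^*}f^2d\pi .$$

A given cell lies in at most $d^{\ell+o(1)}$ chains, because their starting wirings differ from its own in at most $\ell$ slots. Sum over $Q$, and use $2hb=\delta/2$ and $b\varepsilon/2>\ell$. ∎

Apply Lemma 7 to $f=\sqrt{p_s}$ and average over $s\in[0,t]$. By (5) and (6), at a uniformly random time $s\le t$,
$$Y_s\text{ is }(\ell,r,\varepsilon)\text{-optimal with probability }1-o(1).\tag{7}$$

**Returning to the discrete algorithm:** Put $a=d^{-(\ell+1)}$. Then $\eta=a^8$ and $ta=d^{\delta-1}$.

Consider any reflected coordinate with variance $2T$, bounded starting point and drift bounded by $\Lambda$. Apply Itô's formula to the function $\varphi$ with $\varphi(0)=\varphi'(0)=0$ and $\varphi''=\mathbf 1_{[0,a]}$. Since $0\le\varphi'\le a$, we obtain
$$\mathbb E\big[\text{time spent in }[0,a]\text{ up to time }t\big]\le Cat/T.\tag{8}$$

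**Lemma 8.** *DEEP R and $Y$ can be coupled so that the following holds with probability $1-o(1)$. For all $s\le t$, the parameters of $\theta_{\lfloor s/\eta\rfloor}$ and $Y_s$ differ by $o(1)$, and their wirings agree whenever all input parameters of $Y_s$ exceed $a$.*

*Proof.* Let $Y'$ be the version of $Y$ whose drift is switched off whenever some input parameter is at most $a$. By Girsanov's theorem and (8), the relative entropy between the two path laws is $O(at/T^2)=o(1)$. It therefore suffices to couple DEEP R to $Y'$. In $Y'$, the ray of an excursion has no effect before the excursion reaches height $a$, and may be drawn at that moment.

*A common driving path.* Let $Z$ be the continuous path that starts at $\theta_0$ and has drift $-\nabla U(\theta_{\lfloor s/\eta\rfloor})$ and Brownian noise of variance $2T$. The parameters of DEEP R are $\Gamma$ applied to $Z$ sampled at the multiples of $\eta$. Its connections are taken in order from an i.i.d. uniform list for each slot.

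Put $\tilde Y=\Gamma(Z)$. When an excursion of an input coordinate of $\tilde Y$ first reaches $a$, give it the list entry that DEEP R currently holds in that slot. If an earlier excursion has used this entry, give it an independent uniform ray instead. The initial excursion keeps the initial connection. We may assume that all initial input parameters exceed $a$, which has probability $1-o(1)$.

Suppose that $Z$ had instead the drift of $Y'$, evaluated at $\tilde Y$. Unused list entries would then have no influence on $Z$. Each newly assigned ray would be uniform and independent of the past, so $\tilde Y$ would have the law of $Y'$. It remains to compare the two drifts.

*Failures.* Let $\omega=a^4\log d$. We declare a failure if a coordinate of $Z$ oscillates by more than $\omega$ within time $\eta$, or by more than $a/8$ within time $a^2/\log^2d$. By Gaussian tail bounds, this happens before time $t$ with probability $o(1)$. Until a failure, the coordinates of $\tilde Y_s$ and $\theta_{\lfloor s/\eta\rfloor}$ differ by at most $2\omega$.

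A *visit* of an input coordinate begins when it falls to $3\omega$ in $\tilde Y$, and ends when it next reaches $a/2$. All zeros of that coordinate, and all redraws of that slot by DEEP R, occur during visits. We also declare a failure at the end of a visit that does not contain both a zero and a redraw.

A visit contains both if $Z$ falls by $8\omega$ before it rises by $a/4$ in that coordinate. Optional stopping for the submartingale $e^{-\Lambda Z/T}$ shows that the opposite has conditional probability $O(\omega/a)$. Before a failure, successive visits are separated by time at least $a^2/\log^2d$. The total probability of this kind of failure is therefore
$$O\big(t\omega\,a^{-3}\log^2d\big)=O(ta\log^3d)=o(1).$$

*Comparing the drifts.* Consider a time before the first failure at which all input coordinates of $\tilde Y$ exceed $a$. In each slot, either there has been no visit, or the current excursion and the current list entry both date from the last visit. In both cases the connections agree. The two drifts then differ by $O(\omega)$. At all other times they differ by at most $2\Lambda$.

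After a failure, let $Z$ use the drift of $Y'$. This changes its law by $o(1)$ in total variation. By Girsanov's theorem and (8), the resulting law has relative entropy
$$O\big(t\omega^2/T+at/T^2\big)=o(1)$$
with respect to the law that uses the drift of $Y'$ throughout. Pinsker's inequality gives the coupling. ∎

**Proof of Theorem 3.** By (5) and a union bound over at most $d^{9(\ell+1)}$ grid times, $\|Y_{n\eta}\|_1\le B$ at all of them with probability $1-o(1)$. By Lemma 8, DEEP R then stays where the cutoff equals one. So it coincides with the unmodified algorithm.

Let $s$ be uniform in $[0,t]$. By (8), all input parameters of $Y_s$ exceed $a$ with probability $1-o(1)$. The iterate $\theta_{\lfloor s/\eta\rfloor}$ then has the same wiring as $Y_s$, and their outputs differ uniformly by $o(1)$. By (7), it is $(\ell,r,2\varepsilon)$-optimal with probability $1-o(1)$. None of the estimates depends on the data distribution. ∎
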